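\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Sn}{\mathbb{S}_+^n}
\newcommand{\dH}{d_{\mathcal H}}
\newcommand{\cL}{\mathcal L}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Convergence Rates of the Positive Systems\\ Associated with Lyapunov and Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Lin associated homogeneous positive systems with Lyapunov and algebraic Riccati equations. In the Riccati case they obtained convergence in Hilbert metric, without a rate. We determine the rate, assuming only observability. A comparison with a single linear positive system gives global exponential convergence and the exact exponent, in both continuous and discrete time. In continuous time we then prove a global error bound that involves only the initial error, the state dimension $n$ and the closed-loop stability margin $a$. It decays at a rate of order $a/n^3$, and this order is optimal in the worst case, even for controllable systems. In discrete time the original iteration admits no such bound. The same optimal order holds once the iteration is normalized by its Perron--Frobenius eigenvalue and averaged with the identity.
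\end{abstract}

\section{Introduction}

Solutions of Lyapunov and algebraic Riccati equations are often obtained as limits of dynamical systems, and the speed of convergence is then a basic question. For the Riccati differential equation the answer is classical. Its linearization at the stabilizing solution is the closed-loop Lyapunov operator, so the local rate is $2a$, where $a$ is the distance from the closed-loop spectrum to the imaginary axis. Global contraction properties of Riccati dynamics are known as well \cite{Bougerol,GQ1}.

Recently, following a fixed-point argument of Pates \cite{Pates}, Wu and Lin \cite{WL} introduced different dynamics. They insert a multiple of the trace into the equations so as to make them homogeneous, and recover the solution as a Perron--Frobenius vector. For Lyapunov equations they obtain exponential convergence in Hilbert metric at an unspecified rate. For Riccati equations they obtain only asymptotic convergence, and they leave error bounds for future work. The trace term changes the spectrum of the linearization, so the classical rate does not carry over.

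General nonlinear Perron--Frobenius theory gives part of an answer. Geometric convergence is known for concave maps under positivity assumptions \cite{Krause}, and for nonexpansive maps whose derivative at the fixed point has spectral radius less than one \cite{AGN}; see also \cite{Lins}. Exponential convergence at some rate is therefore to be expected. These results do not relate the rate to the control problem. In particular, they do not say whether the homogenized system can be arbitrarily slower than the classical one.

Our main finding is that in continuous time it cannot: the worst-case loss is a factor of order exactly $n^3$. We know of no earlier bound in terms of $n$ and $a$ alone, even for Lyapunov equations. Assuming throughout that $(A,C)$ is observable, we make three contributions.
\begin{enumerate}
\item We enclose each positive definite trajectory between a trajectory of a linear positive system and the inverse of another. This reduces the global nonlinear problem to a linear one and identifies the exact convergence exponent.
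\item We prove a global, non-asymptotic error bound with rate $a/(Kn^3)$, where $K$ is a (very large) absolute constant. It holds for the continuous-time system and for an averaged form of the discrete-time system. In continuous time we also show that the exponent is at least $a/(30n^3)$.
\item We show that the order $a/n^3$ is attained in both cases, and that without averaging no discrete-time bound in terms of $n$ and $a$ exists.
\end{enumerate}

Section~\ref{sec:prelim} introduces the systems and states the results. Section~\ref{sec:lyap} treats the linear systems that arise from Lyapunov equations. Section~\ref{sec:ric} transfers the estimates to Riccati equations and proves their optimality.

\emph{Notations:} $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, $\Sn$ is the positive semi-definite cone, and $\preceq$ is the associated order. The spectral norm, Frobenius norm and spectral radius are $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$. The state at time $t$ of a system started at $X$ is $\phi(t,X)$; for discrete-time systems $t$ is an integer. The Laplace transform of $f$ is $\hat f$.

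\section{Preliminaries and Main Results}\label{sec:prelim}

Throughout, $n\ge2$, $A\in\mathbb R^{n\times n}$, $R\succ0$, $Q=C^\top C$ and $G=BR^{-1}B^\top$. The algebraic Riccati equations are
\begin{equation}\label{eq:ARE}
A^\top P+PA-PGP+Q=0,\qquad P=A^\top(I+PG)^{-1}PA+Q .
\end{equation}
For $B=0$ they reduce to Lyapunov equations.

\begin{definition}[Hilbert metric and oscillation]
For $X,Y\succ0$ and $Z\in\mathbb S^n$,
\[
\dH(X,Y)=\ln\frac{\lambda_{\max}(Y^{-1}X)}{\lambda_{\min}(Y^{-1}X)},\qquad
\osc Z=\lambda_{\max}(Z)-\lambda_{\min}(Z).
\]
\end{definition}

\begin{definition}[Homogenized systems]
Fix $\alpha>0$ and put $\ell(X)=\alpha\tr X$. The systems of \cite{WL} on $\Sn\setminus\{0\}$ are
\begin{align}
\dot X&=F_c(X), & F_c(X)&=A^\top X+XA-XGX/\ell(X)+\ell(X)Q, \tag{CT}\label{CT}\\
X_{t+1}&=F_d(X_t), & F_d(X)&=A^\top\bigl(I+XG/\ell(X)\bigr)^{-1}XA+\ell(X)Q. \tag{DT}\label{DT}
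\end{align}
\end{definition}

The continuous-time Riccati vector field in \cite{WL} is $\alpha F_c$. With that unit of time, our continuous-time rates are multiplied by $\alpha$. The next lemma is essentially contained in \cite{WL}; a proof is given in the Appendix.

\begin{lemma}\label{lem:PF}
Let $(A,C)$ be observable. For \eqref{CT} and \eqref{DT}, solutions exist for all $t\ge0$, and $\phi(n,\cdot)$ maps $\Sn\setminus\{0\}$ continuously into the positive definite matrices. Moreover, there is $P\succ0$ with $\ell(P)=1$ such that $F_c(P)=\mu P$ for some $\mu\in\mathbb R$, respectively $F_d(P)=\lambda P$ for some $\lambda>0$.
\end{lemma}

We also consider the averaged (Krasnosel'skii--Mann) iteration
\begin{equation}\tag{AV}\label{AV}
X_{t+1}=\tfrac12\bigl(X_t+\lambda^{-1}F_d(X_t)\bigr).
\end{equation}
The proof of Lemma~\ref{lem:PF} shows that its first assertion holds for \eqref{AV} too.

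\begin{definition}[Stability margin]
The closed-loop matrix and its margin are
\begin{align*}
A_{\rm cl}&=A-GP-\tfrac{\mu}{2}I, & a&=-\max\re\operatorname{spec}A_{\rm cl} &&\text{for \eqref{CT}},\\
A_{\rm cl}&=\lambda^{-1/2}(I+GP)^{-1}A, & a&=1-\rho(A_{\rm cl}) &&\text{for \eqref{DT} and \eqref{AV}}.
\end{align*}
\end{definition}

Suppose that the relevant equation in \eqref{eq:ARE} has a solution $P_\#\succ0$, as it does when $(A,B)$ is stabilizable. We call $\alpha=1/\tr P_\#$ the \emph{tuned} value. For this value $P=P_\#$, $\mu=0$ or $\lambda=1$, and $A_{\rm cl}$ is the usual optimal closed-loop matrix. This is the case of interest in \cite{WL}, but our convergence bounds hold for every $\alpha>0$.

\begin{definition}[Convergence exponent]
The exponent $\gamma$ of a system is the supremum of all $\gamma'$ for which there is $M<\infty$ with
\begin{equation}\label{eq:exp}
\dH(\phi(t,X),P)\le Me^{-\gamma't}\dH(X,P)\qquad\text{for all }X\succ0,\ t\ge0 .
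\end{equation}
\end{definition}

\paragraph{Normal form.}
Replace $X$ by $P^{-1/2}XP^{-1/2}$, multiplied by $e^{-\mu t}$ for \eqref{CT} and by $\lambda^{-t}$ for \eqref{DT}. This preserves Hilbert distances and the form of the systems. The matrix $G$ becomes $P^{1/2}GP^{1/2}$, and $(A,Q)$ becomes
\[
\bigl(P^{1/2}(A-\tfrac\mu2I)P^{-1/2},\ P^{-1/2}QP^{-1/2}\bigr)\quad\text{or}\quad
\bigl(\lambda^{-1/2}P^{1/2}AP^{-1/2},\ \lambda^{-1}P^{-1/2}QP^{-1/2}\bigr)
\]
in continuous or discrete time, respectively. Keeping the same letters, we now have
\[
P=I,\qquad \mu=0\ \text{ or }\ \lambda=1,\qquad \ell(X)=\tr(WX),\quad W\succ0,\quad \tr W=1,
\]
where $W$ is $\alpha$ times the original $P$. Conversely, every such normal form comes from a tuned problem: undo the change of coordinates with $P=W$ and $\alpha=1$. Define
\begin{align*}
H&=A-G, & N&=Q+G, & \cL Z&=H^\top Z+ZH+\ell(Z)N &&\text{(continuous time)},\\
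H&=(I+G)^{-1}A, & N&=Q+H^\top GH, & \cL Z&=H^\top ZH+\ell(Z)N &&\text{(discrete time)}.
\end{align*}
The eigenvector equations say that $N=-(H+H^\top)$ and $N=I-H^\top H$, respectively. The matrix $H$ is similar to $A_{\rm cl}$. An eigenvector $v$ of $H$ whose eigenvalue is not stable would satisfy $Nv=0$, hence $Qv=0$ and $Av=Hv$, contradicting observability. Thus $a>0$.

Let $\Psi_t$ denote $e^{t\cL}$, $\cL^t$ or $\bigl(\frac12({\rm id}+\cL)\bigr)^t$ for \eqref{CT}, \eqref{DT} or \eqref{AV}, respectively. Each $\Psi_t$ fixes $I$ and preserves $\Sn$; for $e^{t\cL}$ this follows from the Lie product formula. The Dobrushin coefficient \cite{GQ2} of $\Psi_t$ is
\[
\tau(t)=\max\{\osc\Psi_tZ:\ 0\preceq Z\preceq I\}\le1 .
\]
It is the operator norm of $\Psi_t$ on the quotient $\mathbb S^n/\mathbb RI$, normed by $\osc$. Hence the \emph{spectral gap}
\[
\gamma_0=-\lim_{t\to\infty}t^{-1}\ln\tau(t)\in[0,\infty]
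\]
exists, and $e^{-\gamma_0}$ is the spectral radius of $\Psi_1$ on this quotient. Finally, we measure errors by
\[
\delta(X)=e^{\dH(X,P)/2}-1 .
\]

\begin{theorem}\label{thm:main}
Let $(A,C)$ be observable, let $B$ be arbitrary, and let $\alpha>0$.
\begin{enumerate}
\item[(a)] For each of \eqref{CT}, \eqref{DT} and \eqref{AV}, we have $\gamma=\gamma_0>0$. In particular, $P$ is unique.
\item[(b)] There is an absolute constant $K$ such that \eqref{CT} and \eqref{AV} satisfy $\gamma\ge a/(Kn^3)$ and
\[
\delta(\phi(t,X))\le\frac43\exp\Bigl(-\frac{a\,t}{Kn^3}\Bigr)\,\delta(X)\qquad\text{for all }X\succ0,\ t\ge0 .
\]
\item[(c)] For \eqref{CT}, we have $\gamma\ge a/(30n^3)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Consider problems with $(A,B)$ controllable, $(A,C)$ observable and $\alpha$ tuned.
\begin{enumerate}
\item[(a)] There is an absolute constant $K'$ such that, for every $n\ge2$ and for each of \eqref{CT} and \eqref{AV}, some such problem has $\gamma\le K'a/n^3$.
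\item[(b)] For \eqref{DT}, there are such problems with $n=2$, $a=1$ and $\gamma$ arbitrarily small.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\ell(X)=1$ and $d=\dH(X,P)$, then $e^{-d}P\preceq X\preceq e^dP$. Theorem~\ref{thm:main} therefore bounds the relative error of the normalized state. For singular initial conditions it applies from time $n$ on, by Lemma~\ref{lem:PF}.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:main}(b), $\delta$ cannot be replaced by $\dH(\cdot,P)$. Take \eqref{CT} in normal form with $A=-I$, $G=0$, $Q=2I$, $W=\diag(\varepsilon,1-\varepsilon)$ and $X=\diag(1/\varepsilon,1)$. Then $a=1$ and $\phi(t,X)=e^{-2t}X+(2-\varepsilon)(1-e^{-2t})I$. So $\dH(\phi(t,X),I)\ge\dH(X,I)-2t-\ln2$, while $\dH(X,I)\to\infty$ as $\varepsilon\to0$.
\end{remark}

From now on we work in normal form, unless stated otherwise.

\section{Lyapunov equations}\label{sec:lyap}

The operator $\cL$ defines the positive system that \cite{WL} attaches to the closed-loop Lyapunov equation, written in normal form. If $B=0$, it equals $F_c$ or $F_d$. The aim of this section is to prove the following estimates.

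\begin{proposition}\label{prop:mix}
For \eqref{CT} and \eqref{AV} there is a time $0<t_1\le5\cdot10^{14}\,n^3/a$ with $\tau(t_1)\le1/2$.
\end{proposition}

\begin{proposition}\label{prop:gap}
For \eqref{CT}, $\gamma_0\ge a/(30n^3)$.
\end{proposition}

\subsection{A renewal equation}

We handle both time domains at once. In continuous time, let $\TT=\mathbb R$ with Lebesgue measure, and put
\[
\Phi(t)=e^{Ht},\qquad \iota=0,\qquad T=4n/a .
\]
In discrete time, let $\TT=\mathbb Z$ with counting measure, and put
\[
\Phi(t)=H^t,\qquad \iota=1,\qquad T=\lceil4n/a\rceil .
\]
Integrals and convolutions are over $\TT$, except that integrals in ${\rm d}x$ are always Lebesgue integrals. Functions defined for positive times are extended by zero. We have $\|\Phi(t)\|\le1$ and $T\le5n/a$, and Lemma~\ref{lem:transient} in the Appendix gives
\begin{equation}\label{eq:settle}
\|\Phi(T)\|^2\le\tfrac49(9e^{-4})^n\le\tfrac1{10}.
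\end{equation}

For $s>0$ put $\Gamma(s)=\Phi(s-\iota)^\top N\Phi(s-\iota)$. The relation between $N$ and $H$ gives $\int_{s>t}\Gamma=\Phi(t)^\top\Phi(t)$ for $t\ge0$. In particular $\int\Gamma=I$, so
\[
f(s)=\ell(\Gamma(s))=\|N^{1/2}\Phi(s-\iota)W^{1/2}\|_F^2
\]
is a probability density. Let $\xi$ have density $f$, and put $c(x)=\Pr(\xi\ge x)$ for real $x>0$. For positive $t\in\TT$ we have $c(t)=\|\Phi(t-\iota)W^{1/2}\|_F^2$. Therefore
\begin{equation}\label{eq:tail}
c(x+t)\le\|\Phi(t)\|^2c(x),\qquad x>0,\quad 0\le t\in\TT .
\end{equation}

Fix $0\preceq Z\preceq I$. Let $Z(t)=e^{t\cL}Z$ in continuous time and $Z(t)=\cL^tZ$ in discrete time. Put $u(t)=\ell(Z(t-\iota))\in[0,1]$ for $t>0$. Variation of constants gives
\begin{equation}\label{eq:voc}
Z(t-\iota)=\Phi(t-\iota)^\top Z\,\Phi(t-\iota)+\int u(t-s)\Gamma(s)\,{\rm d}s,\qquad t>0 .
\end{equation}
Applying $\ell$ yields the renewal equation
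\begin{equation}\label{eq:renewal}
u=h+f*u,\qquad 0\le h\le c .
\end{equation}
For $Z=I$ we have $u=1$ and $h=c$ at all positive times.

\subsection{A non-asymptotic estimate}

The density $f$ may involve many time scales and arbitrarily fast oscillations. The first step regroups the renewals into blocks of length about $T$, whose law is not too concentrated.

\begin{lemma}\label{lem:group}
There is a probability density $g$ on the positive times, with mean at most $4T$, which has the following properties.
\begin{enumerate}
\item[(a)] If $S_k$ is a sum of $k\ge1$ independent variables with density $g$, then
\[
0\le u(t)-\E\,u(t-S_k)\le\Pr(S_k\ge t)\qquad\text{for all }t\in\TT .
\]
\item[(b)] There is a function $g_0$, supported in $[0,16T]$, with $0\le g_0\le\min(g,8n/T)$ and $\int g_0\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $f_1(s)=e^{-s/T}f(s)$, $f_2=f-f_1$ and $z=\int f_2\in(0,1)$. The measure $V=\sum_{j\ge0}f_1^{*j}$ has mass $1/z$, so $g=V*f_2$ is a probability density. Equation \eqref{eq:renewal} gives $u=V*h+g*u$. Iterating, we get $u=h_k+g^{*k}*u$ with $h_k=\sum_{j<k}g^{*j}*V*h$. The function $h_k$ is non-negative and is largest when $h=c$, that is, for $Z=I$. In that case $h_k(t)=\Pr(S_k\ge t)$ for $t>0$. This proves (a). It also shows that
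\begin{equation}\label{eq:Vc}
(V*c)(t)=\Pr(S_1\ge t)\le1,\qquad 0<t\in\TT .
\end{equation}
Integrating \eqref{eq:Vc} gives $\E S_1=\E\xi/z$. By \eqref{eq:settle} and \eqref{eq:tail},
\[
z=\frac1T\int_0^\infty e^{-x/T}c(x)\,{\rm d}x\ge\frac1{eT}\int_0^Tc(x)\,{\rm d}x\ge\frac{9}{10eT}\,\E\xi .
\]
Hence $\E S_1\le4T$.

For (b), let $\mathcal B=\{s>0:sf(s)>8nc(s)\}$. Lemma~\ref{lem:nik} in the Appendix, with $r=s/2$, gives $sf(s)\le2nc(s/2)$. So $c(s)<c(s/2)/4$ on $\mathcal B$. Since $c$ is non-increasing and $\Pr(c(\xi)\le p)\le p$ for all $p\ge0$, we obtain
\[
\Pr(\xi\in\mathcal B,\ \xi\ge x)\le\Pr\bigl(c(\xi)\le c(x/2)/4\bigr)\le c(x/2)/4 .
\]
Consequently
\[
\int_{\mathcal B}f_2=\frac1T\int_0^\infty e^{-x/T}\Pr(\xi\in\mathcal B,\ \xi\ge x)\,{\rm d}x
\le\frac1{2T}\int_0^\infty e^{-2x/T}c(x)\,{\rm d}x\le\frac z2 .
\]
Outside $\mathcal B$ we have $f_2(s)\le sf(s)/T\le8nc(s)/T$. Thus $V*(f_2\mathbf 1_{\mathcal B^c})$ has mass at least $1/2$, is at most $g$, and is at most $8n/T$ by \eqref{eq:Vc}. Let $g_0$ be its restriction to $[0,16T]$. By Markov's inequality, the restriction removes mass at most $1/4$.
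\end{proof}

The second step shows that a sum of about $n^2$ blocks is insensitive to shifts of size $T$. It uses the Bernoulli decomposition behind Mineka's coupling \cite{Mineka}, together with a packing argument. For $0<t\in\TT$, let $\Theta_t=t$ in continuous time, and let $\Theta_t$ have the law of $1+{\rm Bin}(t,\frac12)$ in discrete time. We take $\Theta_t$ independent of $S_k$. For both \eqref{CT} and \eqref{AV},
\begin{equation}\label{eq:Theta}
\Psi_tZ=\E\,Z(\Theta_t-\iota).
\end{equation}

\begin{lemma}\label{lem:shift}
Let $k\ge1$, and in discrete time let $t\ge k$. For $y\in\TT$, let $D(y)$ be the total variation distance between the laws of $\Theta_t-S_k$ and $\Theta_t-S_k+y$. Then $D(y)\le5\cdot10^4\,n/\sqrt k$ whenever $|y|\le16T$.
\end{lemma}

\begin{proof}
The function $D$ is even and subadditive, and $D(0)=0$. In continuous time it is continuous, since $S_k$ has a density. The distance between ${\rm Bin}(j,\frac12)$ and its unit shift equals its largest atom, which is at most $(j+1)^{-1/2}$. So in discrete time $|D(y+1)-D(y)|\le D(1)\le k^{-1/2}$.

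\emph{Step 1: overlaps.} Put $L=16T$, $q_y(s)=\min(g_0(s),g_0(s+y))$ and $\varepsilon(y)=\int q_y\le1$. Then $\varepsilon(y)=0$ for $|y|>L$. Since $g_0\le8n/T$,
\begin{equation}\label{eq:overlap}
\int\varepsilon=\iint\min(g_0(s),g_0(s'))\ge\frac T{8n}\Bigl(\int g_0\Bigr)^2\ge\frac T{128n}.
\end{equation}
We have $g\ge\frac12\bigl(q_y+q_y(\cdot-y)\bigr)$. Hence each summand of $S_k$ can be generated so that, with probability $\varepsilon(y)$, it contains an independent term uniform on $\{0,y\}$. The number $J$ of such terms has law ${\rm Bin}(k,\varepsilon(y))$. Conditioning on everything except the values of these terms gives
\begin{equation}\label{eq:mineka}
D(y)\le\E(J+1)^{-1/2}\le\bigl(\E(J+1)^{-1}\bigr)^{1/2}\le(k\varepsilon(y))^{-1/2}.
\end{equation}

\emph{Step 2: packing.} Let $D_*=\max_{|y|\le L}D(y)$; we may assume $D_*>0$. For $\eta\ge k^{-1/2}$ put $E_\eta=\{y\in\TT:|y|\le L,\ D(y)<\eta\}$. For each integer $0\le j\le D_*/(3\eta)$, let $y_j\in[0,L]$ be the first time at which $D\ge3j\eta$. By continuity, or by the bound on the increments, $D(y_j)\le(3j+1)\eta$. Subadditivity gives $D(y_i-y_j)\ge2\eta$ for $i\ne j$, so the sets $y_j+E_\eta$ are disjoint. There are at least $D_*/(3\eta)$ of them, and they lie in $\TT\cap[-L,2L]$, which has measure at most $4L$. Hence $E_\eta$ has measure at most $12L\eta/D_*$.

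By \eqref{eq:mineka}, $\{\varepsilon>x\}\subseteq E_{(kx)^{-1/2}}$ for $0<x<1$. Together with \eqref{eq:overlap} this gives
\[
\frac T{128n}\le\int_0^1\frac{12L}{D_*\sqrt{kx}}\,{\rm d}x=\frac{384\,T}{D_*\sqrt k}.
\]
Therefore $D_*\le49152\,n/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Take $k=(5\cdot10^5n)^2$ and $t_1=400kT\le5\cdot10^{14}n^3/a$, and write $\Theta=\Theta_{t_1}$. We have $\Pr(\Theta-\iota<100kT)\le0.01$; in discrete time this is Chebyshev's inequality. By \eqref{eq:voc} and \eqref{eq:Theta},
\[
\Psi_{t_1}Z=\E\bigl[\Phi(\Theta-\iota)^\top Z\,\Phi(\Theta-\iota)\bigr]+\int\bar u(s)\Gamma(s)\,{\rm d}s,
\qquad \bar u(s)=\E\,u(\Theta-s)\in[0,1].
\]
By \eqref{eq:settle}, the first term lies between $0$ and $0.02I$. For $0<s\le T$, Lemma~\ref{lem:group}(a) and Markov's inequality give
\[
0\le\bar u(s)-\E\,u(\Theta-S_k-s)\le\Pr(S_k\ge\Theta-T)\le0.01+\tfrac4{99}\le0.06 .
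\]
By Lemma~\ref{lem:shift}, $\E\,u(\Theta-S_k-s)$ varies by at most $0.1$ over these $s$. So there is $b\in[0,1]$ with $b\le\bar u\le b+0.16$ on $(0,T]$. Since $\int\Gamma=I$ and $\int_{s>T}\Gamma\preceq0.1I$,
\[
-0.1b\,I\preceq\int\bar u\,\Gamma-bI\preceq\bigl(0.16+0.1(1-b)\bigr)I .
\]
Thus $\osc\Psi_{t_1}Z\le0.02+0.26<1/2$.
\end{proof}

\subsection{The spectral gap in continuous time}

If only the exponent is needed, a direct argument gives a much better constant.

\begin{lemma}\label{lem:eig}
In continuous time, a number $s$ with $\re s>-2a$ is an eigenvalue of $\cL$ on the complexified quotient $\mathbb S^n/\mathbb RI$ if and only if $\hat c(s)=0$. Also, $\hat f(s)=1-s\hat c(s)$. Both statements remain true for singular $W\succeq0$ of trace one.
\end{lemma}

\begin{proof}
Each class has a unique representative $Z$ with $\ell(Z)=0$. For it the eigenvalue equation reads $sZ-H^\top Z-ZH=bI$ for some $b\in\mathbb C$. Since $\re s>-2a$, the only solution is $Z=b\int_0^\infty e^{-st}\Phi(t)^\top\Phi(t)\,{\rm d}t$. It is non-zero exactly when $b\neq0$, and $\ell(Z)=b\,\hat c(s)$. The second statement follows from $f=-c'$.
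\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Write $\sigma=\gamma_0$, and suppose that $\sigma<a/(30n^3)$. By Lemma~\ref{lem:eig}, $\hat c(-\sigma+i\omega)=0$ for some $\omega\ge0$. Since $c>0$, we have $\omega>0$. Put $f_\sigma(t)=e^{\sigma t}f(t)$, $c_\sigma(t)=e^{\sigma t}c(t)$ and $\beta=\int c_\sigma$. Then $\hat f(-\sigma+i\omega)=1$ and $\hat f(-\sigma)=1+\sigma\beta$, so
\begin{equation}\label{eq:two}
\int c_\sigma(t)\cos\omega t\,{\rm d}t=0,\qquad\int f_\sigma(t)(1-\cos\omega t)\,{\rm d}t=\sigma\beta .
\end{equation}

Let $\theta=\pi/(2n+1)$, and consider an interval $J=\{t:|\omega t-2\pi j|\le\pi\}$ with $j\ge1$. Apply Lemma~\ref{lem:nik} to the matrix $H+\frac\sigma2I$ with $r=(\pi-\theta)/\omega=2n\theta/\omega$. It gives $f_\sigma(t)\le\frac\omega{2\theta}\int_Jf_\sigma$ whenever $|\omega t-2\pi j|\le\theta$. On the rest of $J$ we have $\cos\omega t\le\cos\theta$. Hence
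\[
\int_Jf_\sigma(t)(\cos\omega t-\cos\theta)\,{\rm d}t\le\Bigl(\frac{\sin\theta}\theta-\cos\theta\Bigr)\int_Jf_\sigma .
\]
Since $n\ge2$, we have $2\pi/(5n)\le\theta\le\pi/5$, so $1-\frac{\sin\theta}\theta\ge\frac{\theta^2}6\bigl(1-\frac{\theta^2}{20}\bigr)\ge\frac1{4n^2}$. It follows that
\[
\int_Jf_\sigma\le4n^2\int_Jf_\sigma(t)(1-\cos\omega t)\,{\rm d}t .
\]
Put $y=\pi/(3\omega)$. The last inequality also holds on $[y,\pi/\omega]$, where $1-\cos\omega t\ge1/2$. Summing over all these intervals and using \eqref{eq:two}, we get
\begin{equation}\label{eq:cy}
c_\sigma(y)\le\int_y^\infty f_\sigma\le4n^2\sigma\beta .
\end{equation}

The first identity in \eqref{eq:two} gives $\frac12\int_0^yc_\sigma\le\int_y^\infty c_\sigma$. By \eqref{eq:tail},
\[
\beta\le3\int_y^\infty c_\sigma\le3c_\sigma(y)\int_0^\infty e^{\sigma t}\|\Phi(t)\|^2\,{\rm d}t .
\]
Let $t_0=(n-1)(\ln9)/a$. Lemma~\ref{lem:transient} gives $\|\Phi(t)\|^2\le\min(1,e^{-a(t-t_0)})$. Since $\sigma t_0<0.01$ and $\sigma<a/240$, the last integral is at most $e^{\sigma t_0}\bigl(t_0+(a-\sigma)^{-1}\bigr)\le5n/(2a)$. With \eqref{eq:cy} this yields $1\le30n^3\sigma/a$, a contradiction.
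\end{proof}

\subsection{Discussion}

The factor $n^3$ has two sources. A renewal cycle may last a time of order $n/a$ (Lemma~\ref{lem:transient}). Its length may also be concentrated to a relative precision of order $1/n$, but no better (Lemma~\ref{lem:nik}). About $n^2$ cycles may therefore pass before the phase of the oscillation is lost.

In continuous time, the adjoint of $\cL$ generates what is called a reset clock in quantum information \cite{Woods}. Yang and Renner \cite{YR} proved that the squared mean of a tick time, divided by its variance, is $O(n^2)$ in dimension $n$. This is the closest precedent for the second factor. A variance bound alone does not give mixing, since a law with large variance can still be concentrated near a lattice.

\section{Algebraic Riccati equations}\label{sec:ric}

Completion of squares bounds a Riccati operator from above by its linearization. This is classical, and underlies Kleinman's method \cite{Kleinman}. An estimate in Hilbert metric needs a lower bound as well. We obtain one by showing that, in normal form, the inverse of the state is bounded by the same linear system.

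\begin{proposition}\label{prop:comp}
For each of \eqref{CT}, \eqref{DT} and \eqref{AV}, and for all $X\succ0$ and $t\ge0$,
\begin{equation}\label{eq:comp}
\bigl(\Psi_t(X^{-1})\bigr)^{-1}\preceq\phi(t,X)\preceq\Psi_tX .
\end{equation}
\end{proposition}

In the proof we abbreviate $\ell(X)$ to $\ell$. We use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:CS}
1/\ell(X)\le\ell(X^{-1}).
\end{equation}

\subsection{Discrete-time algebraic Riccati equation}

\begin{proof}[Proof of Proposition~\ref{prop:comp} for \eqref{DT} and \eqref{AV}]
Put $U=X^{-1}+G/\ell$, so that $F_d(X)=A^\top U^{-1}A+\ell Q$. The matrix
\[
\begin{bmatrix}X&I\\I&X^{-1}\end{bmatrix}+\begin{bmatrix}\ell G&G\\G&G/\ell\end{bmatrix}
=\begin{bmatrix}X+\ell G&I+G\\I+G&U\end{bmatrix}
\]
is positive semi-definite. Taking its Schur complement gives $(I+G)U^{-1}(I+G)\preceq X+\ell G$. Since $A=(I+G)H$, it follows that $F_d(X)\preceq H^\top XH+\ell N=\cL X$.

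Next, $A^\top H+Q=H^\top H+N=I$. Hence
\[
\begin{bmatrix}A^\top U^{-1}A&A^\top H\\H^\top A&H^\top UH\end{bmatrix}+\begin{bmatrix}\ell Q&Q\\Q&Q/\ell\end{bmatrix}
=\begin{bmatrix}F_d(X)&I\\I&H^\top X^{-1}H+N/\ell\end{bmatrix}.
\]
Both summands are positive semi-definite. So $F_d(X)\succ0$ and, by \eqref{eq:CS},
\[
F_d(X)^{-1}\preceq H^\top X^{-1}H+N/\ell\preceq\cL(X^{-1}).
\]
This proves \eqref{eq:comp} for one step of \eqref{DT}. For one step of \eqref{AV}, use in addition the operator convexity of inversion:
\[
\bigl(\tfrac12(X+F_d(X))\bigr)^{-1}\preceq\tfrac12\bigl(X^{-1}+F_d(X)^{-1}\bigr).
\]
Since $\Psi_1$ preserves order, both cases follow by induction.
\end{proof}

\subsection{Continuous-time algebraic Riccati equation}

\begin{proof}[Proof of Proposition~\ref{prop:comp} for \eqref{CT}]
The trajectory $X(t)$ stays positive definite, by the proof of Lemma~\ref{lem:PF}. Put $Y=X^{-1}$. The equation $F_c(I)=0$ gives $H=A-G=-(A^\top+Q)$. Substitution then shows that
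\begin{align*}
\dot X&=H^\top X+XH+\ell N-\ell^{-1}(X-\ell I)G(X-\ell I),\\
\dot Y&=H^\top Y+YH+\ell^{-1}N-\ell\,(Y-\ell^{-1}I)Q(Y-\ell^{-1}I).
\end{align*}
Hence $\dot X\preceq\cL X$ and, by \eqref{eq:CS}, $\dot Y\preceq\cL Y$. Since $e^{t\cL}$ preserves $\Sn$, variation of constants gives $X(t)\preceq e^{t\cL}X(0)$ and $Y(t)\preceq e^{t\cL}Y(0)$.
\end{proof}

\subsection{Error bounds}

The comparison turns any estimate of $\tau$ into a global estimate for the nonlinear system.

\begin{lemma}\label{lem:key}
For each of the three systems, let $X\succ0$, $\delta=\delta(X)$ and $\tau=\tau(t)$. Then
\begin{equation}\label{eq:key}
\delta(\phi(t,X))\le\tau\delta+\frac{1-\tau}2\,\frac{\delta^2}{1+\delta}\le\frac{1+\tau}2\,\delta .
\end{equation}
In particular, the error is non-increasing along trajectories.
\end{lemma}

\begin{proof}
Let $\kappa=(1+\delta)^2$. By homogeneity we may assume that $X=I+(\kappa-1)Z$ with $0\preceq Z\preceq I$. Convexity of $x\mapsto1/x$ gives $X^{-1}\preceq I-(1-\kappa^{-1})Z$. Let $p$ and $q$ be the largest and smallest eigenvalues of $\Psi_tZ$, so that $p-q\le\tau$. By \eqref{eq:comp} and the arithmetic--geometric mean inequality,
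\[
e^{\dH(\phi(t,X),I)}\le\frac{\bigl(1+(\kappa-1)p\bigr)\bigl(\kappa-(\kappa-1)q\bigr)}\kappa
\le\frac{\bigl(\kappa+1+(\kappa-1)\tau\bigr)^2}{4\kappa}.
\]
Taking square roots and subtracting $1$ gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By continuity, the upper bound in \eqref{eq:comp} extends to $\Sn\setminus\{0\}$. So $\Psi_nZ\succeq\phi(n,Z)\succ0$ for all non-zero $Z\succeq0$. Hence $\osc\Psi_nZ<1$ whenever $0\preceq Z\preceq I$. By compactness $\tau(n)<1$, and thus $\gamma_0>0$.

Let $0<\gamma'<\gamma_0$, and choose a time $t'>0$ with $\tau(t')<e^{-\gamma't'}$. Put $\delta_j=\delta(\phi(n+jt',X))$. By Lemma~\ref{lem:PF}, homogeneity and compactness, $\delta_0\le\bar\delta$ for a constant $\bar\delta$ independent of $X$. By \eqref{eq:key},
\[
\delta_{j+1}\le\min\Bigl\{\frac{1+\tau(t')}2,\ \tau(t')+\frac{\delta_j}2\Bigr\}\,\delta_j .
\]
The first bound shows that $\delta_j\to0$ uniformly in $X$. The second then gives $\delta_{j+1}\le e^{-\gamma't'}\delta_j$ from some index on, independent of $X$. The error is non-increasing, and $\delta$ and $\dH(\cdot,I)$ agree up to constant factors on $\{\delta\le\bar\delta\}$. So \eqref{eq:exp} holds, and $\gamma\ge\gamma_0$.

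Conversely, \eqref{eq:comp} gives $\phi(t,I+\varepsilon Z)=I+\varepsilon\Psi_tZ+O(\varepsilon^2)$. Also $\dH(I+\varepsilon Z,I)=\varepsilon\osc Z+O(\varepsilon^2)$ as $\varepsilon\downarrow0$. So \eqref{eq:exp} implies $\tau(t)\le Me^{-\gamma't}$, and $\gamma\le\gamma_0$. Finally, the trajectory of any other eigenvector stays at a constant distance from $P$. That distance must be zero, which proves uniqueness.

(b) Let $t_1$ be as in Proposition~\ref{prop:mix}. Then $\gamma=\gamma_0\ge(\ln2)/t_1$, and Lemma~\ref{lem:key} gives $\delta(\phi(t,X))\le(3/4)^{\lfloor t/t_1\rfloor}\delta(X)$. Both claims follow with $K=2\cdot10^{15}$.

(c) This follows from (a) and Proposition~\ref{prop:gap}.
\end{proof}

\subsection{Optimality}

For a slow example with $a=1$, we need a renewal density with mean of order $n$ and bounded variance. Damped trigonometric polynomials, including Fej\'er kernels, are a known source of concentrated matrix-exponential laws, and relative variance $O(n^{-2})$ is known to be attainable \cite{BP1,BP2}. The construction below is of this type. Its additional feature is that the mean is of order $n$ times the decay time.

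\begin{lemma}\label{lem:example}
For every sufficiently large integer $m$ there is a real function $p$ in the span of the $3m-1$ exponentials
\[
e^{(-1+ij/m)t},\qquad j=-(3m-2),\,-(3m-4),\,\dots,\,3m-2,
\]
with the following property. The density $f_0=p^2/\int_0^\infty p^2$ on $(0,\infty)$ satisfies $\hat f_0(s_0)=1$ at some $s_0\ne0$ with $|\re s_0|=O(m^{-3})$.
\end{lemma}

\begin{proof}
Put $t_*=\pi m/4$ and $x=t-t_*$, and define
\[
p(t)=w(t)\Bigl(\frac{\sin x}{m\sin(x/m)}\Bigr)^2,\qquad w(t)=e^{-x}\bigl(\sqrt2\sin(t/m)\bigr)^m .
\]
Expanding the two trigonometric factors shows that $p$ lies in the stated span. The squared quotient is at most $1$. Also $|w|\le1$ on $[0,\infty)$, because $e^{-\theta}|\sin\theta|$ attains its maximum over $\theta\ge0$ at $\pi/4$. We obtain
\begin{align*}
p(t)^2&\le\min\{1,(\pi/(2|x|))^4\} &&\text{for }-t_*\le x\le\pi m/2,\\
p(t)^2&\le2^me^{-2x}\le e^{-x} &&\text{for }x\ge\pi m/2,\\
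p(t)&\ge e^{-1}\sin^21 &&\text{for }0\le x\le1 .
\end{align*}
So if $\xi$ has density $f_0$, then $\E\bigl[(\xi-t_*)^2e^{|\xi-t_*|/m}\bigr]=O(1)$ uniformly in $m\ge2$. In particular $\bar t=\E\xi=t_*+O(1)$. Using $|e^z-1-z|\le\frac12|z|^2e^{|\re z|}$, we get
\[
\psi(s):=\E\,e^{-s(\xi-\bar t)}=1+O(|s|^2)\qquad\text{uniformly for }|\re s|\le1/m .
\]
Put $s=(2\pi i+\zeta)/\bar t$ with $|\zeta|\le1/2$; for large $m$ this point lies in the strip. The equation $\hat f_0(s)=1$ becomes $e^\zeta-1=\psi(s)-1$, and the right-hand side is $O(m^{-2})$ on the whole disk. By Rouch\'e's theorem there is a root with $|\zeta|=O(m^{-2})$. The corresponding $s$ is the required $s_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Let $n$ be large and $m=\lfloor(n+1)/3\rfloor$. Choose a real $n\times n$ matrix $H$ with simple eigenvalues: the $3m-1$ exponents in Lemma~\ref{lem:example}, supplemented if necessary by $-2$ and $-3$. Thus $a=1$. Choose a row vector $C_0$ with $(H,C_0)$ observable, and use coordinates in which the observability Gramian is $I$. Then $N=-(H+H^\top)=C_0^\top C_0$, and $f_0(t)=(C_0e^{Ht}v)^2$ for some unit vector $v$.

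For $W=vv^\top$, Lemma~\ref{lem:eig} shows that $s_0$ is an eigenvalue of $\cL$ on the quotient. By continuity of eigenvalues, there is $W\succ0$ of trace one with $\gamma_0=O(n^{-3})$. For each of the finitely many remaining $n$, take $H=-I$, $N=2I$ and $W=I/n$, so that $a=1$ and $\gamma_0=2$, and enlarge the constant.

To realize $(H,N,W)$ by \eqref{CT}, put $A=\frac12(H-H^\top)$ and $Q=G=N/2$. Then $F_c(I)=0$ and $A-G=H$. An eigenvector of the skew-symmetric matrix $A$ in $\ker N$ would be an eigenvector of $H$ with imaginary eigenvalue, which is impossible. Since $A^\top=-A$, this proves both observability and controllability. This normal form comes from a tuned problem, and $\gamma=\gamma_0$ by Theorem~\ref{thm:main}(a).

For \eqref{AV}, keep $W$ and put $H_\varepsilon=e^{\varepsilon H}$ with $\varepsilon>0$. Observability of $(H,N)$ gives $\|H_\varepsilon\|<1$. Choose $\eta>0$ so small that
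\[
G=\eta I,\qquad A=(1+\eta)H_\varepsilon,\qquad Q=I-(1+\eta)H_\varepsilon^\top H_\varepsilon
\]
has $Q\succ0$. These data are controllable and observable. They satisfy $F_d(I)=I$, and their closed-loop matrix is $H_\varepsilon$, with margin $1-e^{-\varepsilon}$. The linear map $\Psi_1$ of \eqref{AV} equals ${\rm id}+\frac\varepsilon2\cL+O(\varepsilon^2)$, where $\cL$ is the continuous-time operator just constructed. Its gap is therefore $\varepsilon\gamma_0/2+o(\varepsilon)$. The ratio of exponent to margin tends to $\gamma_0/2=O(n^{-3})$ as $\varepsilon\to0$.

(b) In the original coordinates, take $b>0$ and
\[
A=\begin{bmatrix}0&b\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad R=1,\quad\alpha=\frac1{1+b^2}.
\]
These data are controllable and observable, and
\[
F_d(\diag(x_1,x_2))=\diag\bigl(\alpha(x_1+x_2),\,b^2x_1\bigr).
\]
Hence $P=\diag(1,b^2)$, $\lambda=1$ and $A_{\rm cl}=A$, so that $a=1$. On diagonal matrices $F_d$ is linear, with eigenvalues $1$ and $-b^2/(1+b^2)$. Thus $\gamma\le\ln(1+b^{-2})$, which tends to $0$ as $b\to\infty$.
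\end{proof}

\section{Conclusion}

Under observability, the homogenized Lyapunov and Riccati systems converge globally and exponentially in Hilbert metric, and their exponent is the spectral gap of an explicit linear operator. For the continuous-time system and the averaged iteration, the worst-case rate is of order $a/n^3$, and a global bound of this order holds at all times. For the unaveraged iteration, near-periodicity rules out such a bound. We have not determined the best constants, and our value of $K$ is too large for numerical use. Nor have we addressed how to find the tuned $\alpha$, which depends on the unknown solution. These questions, and time-varying coefficients, are left open.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:PF}]
We use the original coordinates. The set $\Sigma=\{X\succeq0:\ell(X)=1\}$ is compact and convex.

In discrete time, write $\ell=\ell(X)$. The matrix
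\[
(I+XG/\ell)^{-1}X=X^{1/2}(I+X^{1/2}GX^{1/2}/\ell)^{-1}X^{1/2}
\]
is positive semi-definite and has the same kernel as $X$. So $F_d$ is a continuous self-map of $\Sn\setminus\{0\}$. Brouwer's theorem, applied to $F_d(X)/\ell(F_d(X))$ on $\Sigma$, gives $P$ and $\lambda>0$. For both \eqref{DT} and \eqref{AV}, $X_{t+1}v=0$ implies $Cv=0$ and $X_tAv=0$. Observability now gives $X_n\succ0$. In particular $P\succ0$.

In continuous time, $F_c$ is smooth on $\{\ell>0\}$. While the solution remains there, it satisfies
\[
\dot X=M^\top X+XM+\ell(X)Q,\qquad M=A-GX/(2\ell(X)).
\]
Along solutions of $\dot x=-Mx$ we have $\frac{\rm d}{{\rm d}t}x^\top Xx=\ell(X)|Cx|^2\ge0$. Hence $X(t)\succeq0$. Since $F_c$ is homogeneous and bounded on $\Sigma$, the derivative of $\ln\ell(X(t))$ is bounded, so the solution is global.

Suppose that $X(t)v=0$ for some $t>0$, and take $x(t)=v$. Then $Xx=0$ and $Cx=0$ on $[0,t]$. So $\dot x=-Ax$ there, and $v=0$ by observability.

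Finally, Brouwer's theorem gives $P_k\in\Sigma$ with $\phi(1/k,P_k)$ proportional to $P_k$. Since $k(\phi(1/k,P_k)-P_k)=F_c(P_k)+O(1/k)$, any limit point $P$ satisfies $F_c(P)=\mu P$ for some $\mu$. Then $P=e^{-\mu}\phi(1,P)\succ0$.
\end{proof}

\begin{lemma}\label{lem:transient}
Let $H\in\mathbb R^{n\times n}$ and $a>0$.
\begin{enumerate}
\item[(a)] If $H+H^\top\preceq0$ and $\max\re\operatorname{spec}H\le-a$, then $\|e^{Ht}\|^2\le9^{n-1}e^{-at}$ for $t\ge0$.
\item[(b)] If $\|H\|\le1$ and $\rho(H)\le1-a$, then $\|H^t\|^2\le4\cdot9^{n-1}e^{-at}$ for integers $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
After a unitary similarity, $H$ is complex and upper triangular. Let $\Delta=\diag(3,3^2,\dots,3^n)$, which has condition number $3^{n-1}$, and put $H'=\Delta H\Delta^{-1}$.

Suppose that $U$ is upper triangular, $S=-(U+U^*)\succeq0$ and $\re U_{jj}\le-a$ for all $j$. Put $U'=\Delta U\Delta^{-1}$. Then $-(U'+U'^*)$ has entries $3^{-|i-j|}S_{ij}$. The Toeplitz matrix $[3^{-|i-j|}]$ is at least $\frac12I$, since its symbol $4/(5-3\cos\theta)$ is at least $\frac12$. By the Schur product theorem,
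\[
-(U'+U'^*)\succeq\tfrac12\diag(S_{11},\dots,S_{nn})\succeq aI .
\]

For (a), take $U=H$ to get $\|e^{H't}\|^2\le e^{-at}$. For (b), take $U=\zeta H-I$ for every $|\zeta|=1$. This shows that the numerical radius $w(H')=\max_{|v|=1}|v^*H'v|$ is at most $1-a/2$. Berger's power inequality $w(M^t)\le w(M)^t$ \cite{Pearcy} and the bound $\|M\|\le2w(M)$ give $\|H'^t\|\le2e^{-at/2}$.
\end{proof}

The last lemma and its proof are due to Borwein and Erd\'elyi \cite{BE}; see also \cite[Section 7]{Erdelyi}. We include the argument to cover both time domains.

\begin{lemma}\label{lem:nik}
Let $\TT$, $\iota$ and $\Phi$ be as in Section~\ref{sec:lyap}, for an arbitrary $H\in\mathbb R^{n\times n}$. Let $f(s)$, for $s>0$, be a finite sum of terms $(v^\top\Phi(s-\iota)w)^2$ with $v,w\in\mathbb R^n$. Then for $y\in\TT$ and real $0<r<y$,
\[
f(y)\le\frac nr\int_{|s-y|\le r}f .
\]
\end{lemma}

\begin{proof}
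It suffices to treat one term. The set $J=\TT\cap[0,r]$ has measure at least $r$. The functions $p(s)=v^\top\Phi(s)x$, $x\in\mathbb R^n$, form a subspace of $L^2(J)$ of dimension at most $n$. Let $(p_i)$ be an orthonormal basis. Since $\int_J\sum_ip_i^2\le n$, there is $s_0\in J$ with $\sum_ip_i(s_0)^2\le n/r$. By the Cauchy--Schwarz inequality, $p(s_0)^2\le\frac nr\int_Jp^2$ for every $p$ in the subspace. Now take $x=\Phi(y-\iota-s_0)w$, noting that $y-\iota-s_0\ge0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGN} M.~Akian, S.~Gaubert, and R.~Nussbaum. Uniqueness of the fixed point of nonexpansive semidifferentiable maps. \emph{Trans. Amer. Math. Soc.}, 368:1271--1320, 2016.

\bibitem{BP1} M.~L. Battagliola and O.~Peralta. Optimization-free concentrated matrix-exponentials. arXiv:2604.26304, 2026.

\bibitem{BP2} M.~L. Battagliola and O.~Peralta. Least-variable harmonic matrix-exponential distributions. arXiv:2609.14612, 2026.

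\bibitem{BE} P.~Borwein and T.~Erd\'elyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. \emph{Math. Ann.}, 316:39--60, 2000.

\bibitem{Bougerol} P.~Bougerol. Kalman filtering with random coefficients and contractions. \emph{SIAM J. Control Optim.}, 31:942--959, 1993.

\bibitem{Erdelyi} T.~Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.

\bibitem{GQ1} S.~Gaubert and Z.~Qu. The contraction rate in Thompson metric of order-preserving flows on a cone -- application to generalized Riccati equations. arXiv:1206.0448, 2012.

\bibitem{GQ2} S.~Gaubert and Z.~Qu. Dobrushin ergodicity coefficient for Markov operators on cones, and beyond. arXiv:1302.5226, 2013.

\bibitem{Kleinman} D.~L. Kleinman. On an iterative technique for Riccati equation computations. \emph{IEEE Trans. Automat. Control}, 13:114--115, 1968.

\bibitem{Krause} U.~Krause. \emph{Positive Dynamical Systems in Discrete Time: Theory, Models, and Applications}. De Gruyter, 2015.

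\bibitem{Lins} B.~Lins. Convergence of iterates in nonlinear Perron--Frobenius theory. arXiv:2207.14098, 2022.

\bibitem{Mineka} J.~Mineka. A criterion for tail events for sums of independent random variables. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 25:163--170, 1973.

\bibitem{Pates} R.~Pates. Lyapunov equations: a (fixed) point of view. arXiv:2406.07324, 2024.

\bibitem{Pearcy} C.~Pearcy. An elementary proof of the power inequality for the numerical radius. \emph{Michigan Math. J.}, 13:289--291, 1966.

\bibitem{Woods} M.~P. Woods, R.~Silva, G.~P\"utz, S.~Stupar, and R.~Renner. Quantum clocks are more precise than classical ones. \emph{PRX Quantum}, 3:010319, 2022.

\bibitem{WL} D.~Wu and Y.~Lin. Lyapunov and Riccati equations from a positive system perspective. arXiv:2511.17243, 2025.

\bibitem{YR} Y.~Yang and R.~Renner. Ultimate limit on time signal generation. arXiv:2004.07857, 2020.

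\end{thebibliography}

\end{document}
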